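# Finding Everything within Random Binary Networks without Looking at the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Sreenivasan et al. (2021) proved that a random ReLU network with $\pm1$ weights can be pruned to approximate any target network. Their mask is chosen after the signs have been read. We show that the signs need not be read at all, provided they are biased towards $-1$ by any amount. For every target there is a mask, fixed before the weights are drawn, under which the random network computes a scalar multiple of a prescribed $\varepsilon$-approximation of the target with high probability. The mask keeps only a polylogarithmic factor more weights than the target has, and integer targets are reproduced exactly up to the scalar. The direction of the bias matters: with fair or positively biased signs, every fixed mask has a convex expected output.

## 1 Introduction

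Random neural networks contain subnetworks that predict well without any training (Zhou et al., 2019; Ramanujan et al., 2020). Malach et al. (2020) proved this *Strong Lottery Ticket Hypothesis* with polynomial overparameterization. Pensia et al. (2020) and Orseau et al. (2020) made the dependence on the error $\varepsilon$ logarithmic, and Kumar and Natale (2026) treat continuous and quantized weights in one framework.

For binary weights, Diffenderfer and Kailkhura (2021) obtained polynomial bounds. Sreenivasan et al. (2021) reduced them to polylogarithmic ones, using $\pm1$ weights and a single output scale. They concluded that the amplitudes of the random weights are irrelevant.

In all of these results the pruner inspects the weights and keeps the useful ones. In a binary network only the signs are left to inspect, which suggests the following question:

> *Can a random binary network be pruned to approximate a target by someone who never sees its signs?*

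The closest earlier work is empirical. Gaier and Ha (2019) search for architectures that work when all edges share one random weight, and report that these fail when the weights are drawn individually.

The question also resembles computation with unreliable components (von Neumann, 1956; Pippenger, 1985). In that tradition, Zlokapa et al. (2022) use medians to protect ReLU networks with chosen weights against neurons that drop to zero, up to a failure rate that they estimate at about $3.7\%$. Our setting is far from that regime, since no weight is chosen. Given the previous layer, each hidden neuron beyond the first layer outputs zero with probability at least $1/2$. Averaging does not give logarithmic bounds either, since it takes order $1/\varepsilon^2$ copies to reach error $\varepsilon$.

**Our Contributions:** We answer the question positively for every negative bias.

**Theorem 1** (informal). *Let each weight be $-1$ with probability $0.51$ and $+1$ otherwise. For every ReLU network of width $d$ and depth $l$, there is a mask, fixed in advance, that keeps $ld^2\,\mathrm{polylog}(dl/\varepsilon\delta)$ weights in $l\,\mathrm{polylog}(dl/\varepsilon\delta)$ layers. With probability $1-\delta$, a scalar multiple of the pruned network is uniformly $\varepsilon$-close to the target.*

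We know of no earlier exact or polylogarithmic guarantee for a mask that is independent of the weights. For classification the scalar is not needed. For fair signs, it is enough that the pruner sees each sign with $51\%$ accuracy. Table 1 compares these results with earlier ones.

| Reference | Weights | The pruner sees | Overhead in $1/\varepsilon$ |
|---|---|---|---|
| Pensia et al. (2020) | real | all weights | logarithmic |
| Diffenderfer and Kailkhura (2021) | scaled binary | all weights | polynomial |
| Sreenivasan et al. (2021) | fair $\pm1$ | all weights | polylogarithmic |
| Kumar and Natale (2026) | quantized | all weights | logarithmic |
| **Theorem 1** | $\pm1$, negative mean | **nothing** | polylogarithmic |
| **Corollary 2** | fair $\pm1$ | very noisy signs | polylogarithmic |

*Table 1: What the pruner must know. Unlike the construction of Sreenivasan et al., ours uses a constant input, has width quadratic in $d$, and sets the output scale with one forward pass.*

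One may ask whether a positive bias, or a continuous distribution, would do equally well.

**Propositions 1 and 2** (informal). *Masks fixed in advance approximate all targets in expected error if and only if the signs have negative mean. With Gaussian weights of any mean, they need width $\Omega(1/\varepsilon^2)$ even for a single target neuron.*

Amplitudes therefore do matter once the pruner is blind: binary weights are exponentially more efficient than Gaussian ones.

## 2 Preliminaries and Problem Setup

The target is a fully connected network with scalar output,
$$f(x)=\sigma(W_l\,\sigma(W_{l-1}\cdots\sigma(W_1x))),$$
where $\sigma(z)=\max\{z,0\}$, $W_i\in\mathbb R^{d_i\times d_{i-1}}$ and $d=\max_{0\le i\le l}d_i$. We call $f$ *norm-bounded* if every $W_i$ has spectral norm at most $1$.

The pruned random network is
$$h_0=(1,x),\qquad h_i=\sigma\big((M_i\odot B_i)h_{i-1}\big),\qquad g(x)=(M_{l'}\odot B_{l'})h_{l'-1},$$
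with random matrices $B_i$ and $0/1$ masks $M_i$. The weights leaving the constant input are random like all the others. There are no further biases and no skip connections.

Unless stated otherwise, the weights are independent, with
$$\Pr(+1)=\alpha,\qquad \Pr(-1)=\alpha+\gamma,\qquad \Pr(0)=1-2\alpha-\gamma,$$
where $\alpha,\gamma>0$. Their mean is $-\gamma$. Binary networks are the case $\alpha=(1-\gamma)/2$, and the value $0$ is allowed only for use in Corollary 2. Implied constants depend only on a lower bound for $\alpha$.

A mask is *blind* if it is deterministic. It may depend on the target and on $(\alpha,\gamma)$, but not on the matrices $B_i$.

## 3 Strong Lottery Tickets by Inhibition and Betting

### 3.1 Main Result

**Theorem 1.** *Let $f$ be norm-bounded and let $\varepsilon,\delta\in(0,1)$. Put $\Lambda=\log(8dl/\varepsilon\delta)$ and $N=\Lambda/\gamma$. There is a blind mask of depth $O(l\Lambda\log^2N)$ and width $d^2N^{O(1)}$, keeping $ld^2N^{O(1)}$ weights, such that with probability at least $1-\delta$ some scalar $\lambda$ satisfies*
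$$\max_{\|x\|\le1}|f(x)-\lambda g(x)|\le\varepsilon .$$

**Remark 1.** The mask is explicit. The exponents are absolute constants, but they are large and we have not optimized them. A polynomial dependence on $1/\gamma$ is necessary (Proposition 2).

### 3.2 Proof of Theorem 1

Section 3.2.1 reduces the problem to integer targets. Section 3.2.2 uses the one dependable effect available, that a large sum of weights is negative, to copy values exactly and to perform Boolean logic. Section 3.2.3 lets the network test the outcomes of its own random edges, which yields exact addition and subtraction. The ReLU is then obtained from the gambler's doubling strategy. Section 3.2.4 assembles the parts.

#### 3.2.1 Integer targets are sufficient

This rounding step follows Sreenivasan et al. (2021).

**Lemma 1.** *Let $f$ be norm-bounded and $Q=\lceil2dl/\varepsilon\rceil$. There is a network $F$ of the same shape, with integer weights of magnitude at most $Q$, such that $|f-Q^{-l}F|\le\varepsilon$ on the unit ball.*

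*Proof.* Round $W_i$ entrywise to a matrix $\widehat W_i$ of multiples of $1/Q$, and give $F$ the weights $Q\widehat W_i$. Then $\|\widehat W_i-W_i\|\le d/Q\le\eta:=\varepsilon/2l$. The error after layer $i$ satisfies $e_i\le(1+\eta)e_{i-1}+\eta$. Hence $e_l\le(1+\eta)^l-1\le\varepsilon$. ∎

It therefore suffices to prove an exact statement.

**Theorem 2.** *Let $F$ be a target with integer weights of magnitude at most $Q$, where $Q\ge1$, and let $\delta\in(0,1)$. Put $\Lambda=\log(8dlQ/\delta)$ and $N=\Lambda/\gamma$. There is a blind mask, obeying the size bounds of Theorem 1, such that with probability at least $1-\delta$ there is a positive integer $C$ with*
$$g(x)=-C\,F(x)\qquad\text{for all }x\in[-1,1]^{d_0}.$$

#### 3.2.2 Inhibition is sufficient for logic

Fix an integer $m$ with $\alpha^8\gamma m\ge16$. We use the following consequence of Hoeffding's inequality throughout.

**Fact 1.** *With probability at least $1-2e^{-c\gamma^2m}$, a sum of $m$ i.i.d. variables in $[-1,1]$ differs from its mean by less than $\alpha^8\gamma m/2$.*

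In particular, an event of probability at least $\alpha^8\gamma$ then occurs in one of $m$ independent trials. Two probabilities that differ by at least $\alpha^8\gamma$ are told apart by comparing the observed frequency with their midpoint.

In this subsection $X$ is an arbitrary nonempty set of inputs. Equalities and inequalities between functions hold on all of $X$, and "nonzero" means "not identically zero".

A *register holding* $a:X\to[0,\infty)$ is a list of at most $m$ neurons in one layer, each computing $a$ or $0$, with at least one computing $a$. This is a variant of von Neumann's bundles. A single neuron is a register holding whatever it computes.

A *gadget* is a fixed layered wiring with $m^{O(1)}$ edges and depth $O(\log m)$ that maps registers to registers. It performs a task *reliably* if it does so on all of $X$ with probability at least $1-m^{O(1)}e^{-c\gamma^2m}$. This probability is conditional on the earlier layers, whenever these make its inputs satisfy the stated hypotheses.

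Copies of a gadget use disjoint edges. By the union bound, a composition of $m^{O(1)}$ reliable gadgets with total depth $O(\log m)$ is again reliable.

The letter $\theta$ always denotes a variable in $\{-1,0,1\}$ with
$$\Pr(\theta=1)=p:=\alpha^3,\qquad \Pr(\theta=-1)=q:=\alpha^2(\alpha+\gamma).\tag{1}$$

**Lemma 2.** *Let registers hold $a_1,\dots,a_r$, where $r\le m^2$ and repetitions are allowed. There are gadgets of depth three that reliably do the following.*

1. *$\mathsf{Sum}(a_1,\dots,a_r)$ returns $\sigma(\sum_i\theta_ia_i)$ on a single neuron. Given the earlier layers, the $\theta_i$ are independent with law (1).*
2. *If the nonzero $a_i$ are within a factor $2$ of one another, $\mathsf{First}(a_1,\dots,a_r)$ returns the first nonzero $a_i$, or $0$ if there is none.*

*Proof.* Let $u_1,\dots,u_n$ be neurons, with $n\le m^3$, whose nonzero members are within a factor $2$ of one another. Let $j^*$ be the index of the first nonzero one, or $1$ if there is none. We build a two-layer *reader*, which is a form of lateral inhibition.

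In its first layer, each $u_i$ feeds one relay and $m$ inhibitors, and these have no other inputs. In its second layer, neuron $y_j$ is wired to the relay of $u_j$ and to all inhibitors of $u_1,\dots,u_{j-1}$. Since $u_i\ge0$,
$$y_j=\sigma\Big(\tau_ju_j+\sum_{i<j}Z_{ji}u_i\Big).$$
Here $\tau_j\in\{-1,0,1\}$ equals $1$ with probability $\alpha^2$, and each $Z_{ji}$ is a sum of $m$ i.i.d. variables in $\{-1,0,1\}$ of mean $-\alpha\gamma$.

By Fact 1, reliably all $Z_{ji}\le-2$. Then $y_j=0$ for $j<j^*$. For $j>j^*$ we have $y_j\le\sigma(u_j-2u_{j^*})=0$. Finally, $y_{j^*}=\mathbf 1[\tau_{j^*}=1]\,u_{j^*}$.

A neuron wired to all the $y_j$ therefore receives $\theta u_{j^*}$. Since $j^*$ is determined by the earlier layers, $\theta$ has law (1).

For $\mathsf{Sum}$, attach a separate reader to each argument and wire all of them to one neuron. For $\mathsf{First}$, concatenate the registers and attach $m$ readers, each with its own output neuron. Each output is $u_{j^*}$ or $0$, and reliably some reader has $\theta=1$. ∎

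With one argument, $\mathsf{First}$ copies a register three layers forward. All later gadgets are composed of $\mathsf{Sum}$ and $\mathsf{First}$, and we use such copies to align layers without further comment.

**Lemma 3.** *There is a constant-depth gadget $\mathsf{Veto}(a;b)$ that reliably returns*

- *$a$, if $b=0$;*
- *$0$, if $a\le8b$;*
- *a function between $a/2$ and $a$, if $b\le a/2m$.*

*Proof.* Take $m$ copies of $\mathsf{Sum}(a,b,\dots,b)$, with $b$ repeated $m$ times, and apply $\mathsf{First}$. Each copy returns $\sigma(\theta a+Zb)$, where $\mathbb EZ=-\alpha^2\gamma m$. Reliably, $-m\le Z\le-8$ in every copy and $\theta=1$ in some copy.

Copies with $\theta\le0$ return $0$. Copies with $\theta=1$ return $a$, $0$, or a function between $a/2$ and $a$, in the three respective cases. In each case the hypothesis of $\mathsf{First}$ holds. ∎

**Boolean logic.** Given a register holding a positive *reference* function $R$, a *flag* is a register holding $R$ (true) or $0$ (false). On flags, $\mathsf{First}$ is OR and $\mathsf{Veto}(R;\cdot)$ is NOT. Every threshold function of $m$ bits has a bounded fan-in Boolean circuit of polynomial size and depth $O(\log m)$ (Wegener, 1987). So, for any $t$, a gadget reliably flags whether at least $t$ of $m$ given flags are true.

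Counting lets us separate the positive and negative parts of a function.

**Lemma 4.** *Let $v:X\to\mathbb R$. Suppose that among $m$ registers, $n_+$ hold $\sigma(v)$, another $n_-$ hold $\sigma(-v)$, and the rest hold $0$, where $1\le n_+<t\le n_-$. A gadget depending only on $m$ and $t$ reliably returns $\sigma(v)$ and $\sigma(-v)$.*

*Proof.* Apply $\mathsf{First}$ to the $m$ registers and call the result $a$. With $a$ as the reference, compute the flag $b$ stating that at least $t$ of the registers are true. Return $\mathsf{Veto}(a;b)$.

We analyze this one wiring on three domains separately.

- On $\{v>0\}$, exactly $n_+$ registers hold $v$ and the others hold $0$. So $a=v$, the flag is false, and the output register holds $v$.
- On $\{v<0\}$, exactly $n_-$ registers hold $|v|$ and the others hold $0$. So the flag is true and all output neurons vanish.
- On $\{v=0\}$, all neurons of the gadget vanish.

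By a union bound over the first two domains, the output is reliably a register holding $\sigma(v)$ on $X$. Negating the flag gives $\sigma(-v)$. ∎

#### 3.2.3 Logic is sufficient for exact arithmetic

From now on $X=[-1,1]^{d_0}$, and the reference is a positive constant $R$ held in a register. A function $u\ge0$ has *level* $k\in\{0,1,2,\dots\}$ if $|u-kR|\le R/2m$. Two functions of the same positive level are within a factor $2$ of each other. A function of level at most $6$ can be vetoed by a flag.

**Lemma 5.** *Gadgets reliably return $2R$ and $3R$. For $j\in\{0,1,2,3\}$, and for any register whose function $u$ has a level, a gadget reliably flags whether that level is $j$.*

*Proof.* Let $\mathsf{Pos}(u)=\mathsf{Veto}(R;\mathsf{Veto}(R;u))$. If $u$ has level $0$, the inner result is at least $R/2$, so the outer one is $0$. If $u$ has positive level, the inner result is $0$, so the outer one is $R$. Negating $\mathsf{Pos}$ settles the case $j=0$.

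Now let $j\ge1$, and suppose that $jR$ is available. If $u$ has level $k$, then $\mathsf{Sum}(u,jR)$ has level $\sigma(\theta k+\theta'j)$. For $k\ge1$, this is positive with probability
$$p^2+2p(1-p-q)+pq\,\mathbf 1[k\ne j].$$
Indeed, exactly one of the two patterns of opposite signs gives a positive value if $k\ne j$, and neither does if $k=j$.

Since $pq\ge\alpha^6$, applying $\mathsf{Pos}$ to $m$ copies and counting decides whether $k=j$. Taking the AND with $\mathsf{Pos}(u)$ makes the answer correct for $k=0$ as well.

This gives the test for $j=1$. To obtain $2R$, take $m$ copies of $\mathsf{Sum}(R,R)$, veto those of level $1$, and apply $\mathsf{First}$. That gives the test for $j=2$. To obtain $3R$ and the last test, do the same with $\mathsf{Sum}(R,2R)$, vetoing levels $1$ and $2$. ∎

Call a function $v$ *small* if $|v|\le R/4m$. Its *code* is $[v]=R+v$.

**Lemma 6.** *Let $v,w$ be small, and let $e\ge0$ be small. Gadgets reliably do the following.*

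1. *From $[v]$ and $[w]$, return $[v+w]$ and $[v-w]$.*
2. *From $[v]$, return $\sigma(v)$ and $\sigma(-v)$.*
3. *From $[v]$ and $e$, return $[v+\theta e]$, where $\theta$ has law (1) given the earlier layers.*

*Proof.* Define $\mathsf{Select}_j(a,b)$ as follows: take $m$ copies of $\mathsf{Sum}(a,b)$, veto those whose level is not $j$, and apply $\mathsf{First}$. Every sum below differs from a multiple of $R$ by at most $|v|+|w|$ or $|v|+e$, so it has a level. That level is at most $6$.

(1) If $a,b$ have levels $(1,1)$, the only outcome of level $2$ is $a+b$. If their levels are $1$ and $2$, the only outcome of level $3$ is $a+b$. If they have levels $(3,2)$, the only outcome of level $1$ is $a-b$. Each of these outcomes has probability at least $\alpha^6$, so $\mathsf{Select}$ reliably returns it. These three operations suffice, because
$$[v+w]=\big(([v]+[w])+R\big)-2R,\qquad [v-w]=([v]+2R)-([w]+R).$$

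(2) Take $m$ copies of
$$\mathsf{Sum}([v],2R,3R)=\sigma\big((\theta_1+2\theta_2+3\theta_3)R+\theta_1v\big)$$
and veto those of positive level. A copy can remain nonzero only if $\theta_1+2\theta_2+3\theta_3=0$ and $\theta_1\neq0$, that is, only if $(\theta_1,\theta_2,\theta_3)=\pm(1,1,-1)$.

So each copy independently holds $\sigma(v)$ with probability $p^2q$, holds $\sigma(-v)$ with probability $pq^2$, and holds $0$ otherwise. Both $p^2q$ and $pq^2-p^2q$ are at least $\alpha^8\gamma$. By Fact 1, Lemma 4 applies with $t=m(p^2q+pq^2)/2$.

(3) $\mathsf{Select}_1([v],e)$ returns the first copy in which $[v]$ has coefficient $1$. The coefficient of $e$ in that copy is independent of the selection. ∎

Part 2 produces $\sigma(v)$ but not its code, which further arithmetic requires. Part 3 moves a value into a code, but it uses the wrong sign more often than the right one, and the level test cannot see this error. We repair it by doubling the stake after each loss.

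**Lemma 7.** *Suppose $2^Tv$ is small. From $[v]$, a chain of $2T$ reliable gadgets returns $[v_T]$, where*
$$v_T=\sigma(v)-\prod_{t=0}^{T-1}(1-\theta_t)\cdot\sigma(-v).$$
*The probability that all these gadgets work and yet $v_T\ne\sigma(v)$ is at most $(1-p)^T$.*

*Proof.* Put $v_0=v$. Using parts 2 and 3 of Lemma 6, compute the code of
$$v_{t+1}=v_t+\theta_t\,\sigma(-v_t).$$
Where $v\ge0$, nothing changes. Where $v<0$, induction gives $v_{t+1}=(1-\theta_t)v_t\le0$. This proves the formula. It also shows that $|v_t|\le2^t|v|$, so all values stay small.

The product vanishes as soon as one $\theta_t$ equals $1$. Given the past, each $\theta_t$ does so with probability $p$. ∎

The $\theta_t$ do not depend on $x$, so a single win corrects all inputs at once.

#### 3.2.4 Putting the pieces together

*Proof of Theorem 2.* Take $T=\lceil C_1\Lambda\rceil$ and $m=\lceil C_2N^3\rceil$, with $C_1$ and then $C_2$ sufficiently large. Let $R$ be the least power of two that is at least $4m\cdot2^{T+1}(dQ)^l$. After its first layer the network proceeds in *rounds*, each consisting of gadgets placed in parallel.

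**Reading the input.** In the first layer, wire $m$ neurons to each coordinate of $(1,x)$ alone. Those wired to the constant reliably form a register holding $1$. Each neuron wired to $x_i$ computes $\sigma(x_i)$ with probability $\alpha$, computes $\sigma(-x_i)$ with probability $\alpha+\gamma$, and is $0$ otherwise.

Lemma 4, with $t=(\alpha+\gamma/2)m$, gives registers holding $\sigma(x_i)$ and $\sigma(-x_i)$. Applying Lemma 5 with the references $1,2,4,\dots$ produces $R=[0]$ in $\log_2R$ rounds.

**Encoding the input.** For $e=\sigma(\pm x_i)$, apply Lemma 6(3) to $[0]$ and $e$, $T$ times in parallel. This gives $[\theta_1e],\dots,[\theta_Te]$. Compute the code of their maximum with a binary tree, using $\max\{a,b\}=a+\sigma(b-a)$ and Lemmas 6(1) and 7. The maximum is $e$ unless no $\theta_j$ equals $1$, which has probability $(1-p)^T$. A subtraction then gives $[x_i]$. This stage takes $O(T\log T)$ rounds.

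**Simulating the layers.** For each weight of $F$, multiply the corresponding coded value by doubling and adding along the binary expansion of the weight, and subtract from $[0]$ if the weight is negative. Add the products with binary trees and apply Lemma 7. One layer of $F$ takes $O(\log(2dQ)+T)$ rounds. In the last layer, use Lemma 6(2) in place of Lemma 7 to obtain a register holding $F$.

As long as nothing has failed, all values outside the chains of Lemma 7 have magnitude at most $2(dQ)^l$. By the choice of $R$, all smallness hypotheses hold.

**The output.** Let the last hidden layer consist of $m$ copies of $\mathsf{Sum}(F)$, and wire all of them to the output. With $\xi_j$ denoting the output weights,
$$g=F\cdot\sum_{j=1}^m\xi_j\mathbf 1[\theta_j=1].\tag{2}$$
The sum has mean $-\gamma pm$, so it is reliably a negative integer $-C$.

**Size.** There are $O(\log m+\Lambda\log\Lambda+l\Lambda)$ rounds. Each has depth $O(\log m)$ and contains $O(d^2\Lambda)$ gadgets, including those that copy registers forward. This gives the stated depth, width and number of weights.

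**Failure probability.** Some gadget fails with probability at most $ld^2m^{O(1)}e^{-c\gamma^2m}\le\delta/2$. There are at most $2dT+dl$ uses of Lemma 7, and there are $2d$ encodings. So the probability that the first failure is an unlucky chain or encoding is at most
$$\eta_T:=(2dT+dl+2d)(1-p)^T\le\delta/2.\qquad∎$$

*Proof of Theorem 1.* Apply Theorem 2 to the network $F$ of Lemma 1, and take $\lambda=-1/(CQ^l)$. ∎

**Remark 2.** The integer $C$ can be read from one evaluation of $g$ at a point where $F\ne0$. Alternatively, put $O(\Lambda/\gamma^2\varepsilon^2)$ copies in the last hidden layer. By Hoeffding's inequality, the sum in (2) is then within a factor $1\pm\varepsilon$ of its mean with probability $1-\delta$. So $\lambda$ too can be fixed in advance, at an additive cost of $\varepsilon^{-2}N^{O(1)}$ weights.

### 3.3 Blind masks for classification and for fair signs

For classification, nothing at all depends on the weights. We set $\operatorname{sign}(0)=1$.

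**Corollary 1.** *Let $v(x)=W_l\,\sigma(\cdots\sigma(W_1x))$ have integer weights of magnitude at most $Q$. There is a blind mask of the size given in Theorem 2 such that, with probability at least $1-\delta$, we have $\operatorname{sign}g=\operatorname{sign}v$ on $[-1,1]^{d_0}$.*

*Proof.* Apply Theorem 2 to $F=\sigma(-v)$. Then $g=-C\sigma(-v)$ is negative exactly where $v$ is. ∎

For uniform signs, an arbitrarily weak view of the weights is enough.

**Corollary 2.** *Let the weights be uniform on $\{\pm1\}$. Suppose the pruner receives one report per weight, independently correct with probability $(1+\rho)/2$, where $0<\rho\le1/2$. Then the conclusions of Theorems 1 and 2 hold with $\gamma=\rho/2$, for a mask that depends only on the target and the reports.*

*Proof.* Delete every weight reported as $+1$. The resulting entries are independent. They equal $+1$ with probability $(1-\rho)/4\ge1/8$, equal $-1$ with probability $(1+\rho)/4$, and are $0$ otherwise. Now apply the blind mask for this law. ∎

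## 4 Conclusion

A strong lottery ticket in a binary network can be specified before the weights are drawn. Any negative bias lets the pruned network test and repair its own random edges, with polylogarithmic overhead in depth and in the number of weights kept.

Three questions remain open. We do not know whether the width can be made nearly linear in $d$ at comparable depth, or whether the constant input can be removed. For positively biased signs, Proposition 1 excludes approximation in expected error, but it leaves open a high-probability guarantee with rare and very large errors.

## A Appendix

### A.1 Observation on the direction of the bias

**Proposition 1.** *Let the weights be i.i.d. on $\{\pm1\}$ with $\Pr(+1)=\pi\in(0,1)$.*

1. *If $\pi<1/2$, then for every norm-bounded $f$ and every $\varepsilon>0$ there are a blind mask and a deterministic $\lambda$ with $\mathbb E\max_{\|x\|\le1}|f-\lambda g|\le\varepsilon$.*
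2. *If $\pi\ge1/2$, then $x\mapsto\mathbb Eg(x)$ is convex for every blind mask. There is a norm-bounded $f$ of width and depth two such that $\max_{\|x\|\le1}\mathbb E|f-\lambda g|\ge0.07$ for every blind mask and every deterministic $\lambda$.*

*Proof.* (1) By Lemma 1 it suffices to treat an integer target $F$. Put $H=(dQ)^l$. We modify the construction of Section 3.2.4 so that bad luck in the bets cannot produce a large output. Fix $T$ and let $m\to\infty$. Implied constants may now depend on $F$, $T$ and $\pi$.

Whatever the outcomes of the chains and encodings, all computed values have magnitude at most some $V$ independent of $m$. Take $R$ to be the least power of two that is at least $4mV$. Then the hypotheses of all gadgets hold even after an unlucky outcome.

The $i$-th use of Lemma 7 returns the code of $\sigma(v)-e_i$, where $e_i=\sigma(-v_T)$. Extract each $e_i$ by Lemma 6(2) and carry it to the end of the network. Let $a$ be the function in the register that is meant to hold $F$.

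If all ReLUs were exact, the encoded input would be a point $x'$ with coordinates $s_i\sigma(x_i)-s_i'\sigma(-x_i)$, where $s_i,s_i'\in\{-1,0,1\}$. In particular $x'\in[-1,1]^{d_0}$. The actual computation is the same finite circuit of Lipschitz gates, with additive errors $-e_i$. Hence
$$a\le F(x')+A\sum_ie_i\le H+A\sum_ie_i$$
for some $A$ independent of $m$.

In the last hidden layer, replace $\mathsf{Sum}(a)$ by a $\mathsf{Sum}$ of $a$ and $m$ repetitions of every $e_i$. This returns $\sigma(\theta a+\sum_iZ_ie_i)$. For large $m$, reliably all $Z_i\le-A$, and then each neuron of this layer is at most $H$.

Set $\lambda=-1/(\gamma pm)$. We split $\mathbb E\max|F-\lambda g|$ over three events.

- *Some gadget fails.* This has probability at most $m^{O(1)}e^{-c\gamma^2m}$. The width is $m^{O(1)}$ and the depth is $O(\log^2m)$, so $|g|\le e^{O(\log^3m)}$ always. The contribution tends to $0$.
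- *All gadgets work, but a chain or an encoding is unlucky.* The contribution is at most $\eta_TH(1+1/\gamma p)$.
- *Nothing goes wrong.* Then all $e_i=0$ and (2) holds. By the variance of the sum in (2), the contribution is $O(m^{-1/2})$.

Since $\eta_T\to0$, taking $T$ and then $m$ large proves the claim.

(2) The argument is an averaged version of the composition rule behind input convex networks (Amos et al., 2017).

Let $\Phi$ be convex and coordinatewise nondecreasing on the nonnegative orthant. Then $\Psi=\Phi\circ\sigma$ is convex and nondecreasing on the whole space. For $U=M_i\odot B_i$, the function $\Phi'(h)=\mathbb E\Psi(Uh)$ is therefore convex on the whole space.

We claim that $\Phi'$ is also nondecreasing on the orthant. Fix a coordinate $j$, write $U_k$ for the columns of $U$, and put
$$z=\sum_{k\ne j}h_kU_k,\qquad \phi(t)=\mathbb E\Psi(z+tU_j).$$
The column $U_j$ is independent of $z$ and has nonnegative mean. For $t\ge0$, Jensen's inequality gives
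$$\phi(t)\ge\mathbb E\Psi(z+t\,\mathbb EU_j)\ge\phi(0).$$
A convex function with this property is nondecreasing on $[0,\infty)$, which proves the claim.

Start from $\mathbb E[g\mid h_{l'-1}]$, which is linear with nonnegative coefficients, and apply this step backwards through the layers. It follows that $\mathbb Eg$ is convex in $x$.

Now let $f(x)=\sigma(\sigma(x_1)-\sigma(x_2))/\sqrt2$. At $x_1=0.4$ and $x_2=-0.4,\,0,\,0.4,\,0.8$, it takes the values $b,b,0,0$, where $b=0.4/\sqrt2$. By the midpoint inequality, a convex function misses one of the first three values by at least $b/4$. Likewise, a concave function misses one of the last three by at least $b/4$. The function $\lambda\mathbb Eg$ is convex or concave, $\mathbb E|f-\lambda g|\ge|f-\lambda\mathbb Eg|$, and $b/4>0.07$. ∎

### A.2 Observation on small bias and random amplitudes

Say that $g$ *succeeds* if $\max_{\|x\|\le1}|f-\lambda g|\le\varepsilon$ for some real $\lambda$, which may depend on the weights.

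**Proposition 2.** *Let $\varepsilon\le1/100$. Suppose a blind mask with $n$ neurons in its first hidden layer succeeds with probability at least $2/3$.*

1. *If the weights are i.i.d. on $\{\pm1\}$ with mean $-\gamma$, where $|\gamma|\le1/2$, and $f=\sigma(x_1)$, then $n\gamma^2\ge2/27$. In particular, no blind mask works for fair signs.*
2. *If the weights are i.i.d. $\mathcal N(\nu,1)$ and $f=\sigma(x_1-x_2)/\sqrt2$, then $n\ge\big(450(1+\nu^2/2)\varepsilon^2\big)^{-1}$.*

*Proof.* Let $g'$ be obtained by multiplying the at most $n$ weights leaving $x_1$ by a number $s$, so that $g'(x)=g(sx_1,x_2,\dots)$. We will choose $s$ so that $g$ and $g'$ cannot both succeed. The laws of their weights are then at total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$.

(1) Take $s=-1$. Success of $g$ forces $|g|$ to be larger at $(1,0,\dots,0)$ than at $(-1,0,\dots,0)$. Success of $g'$ forces the opposite. Each changed weight contributes relative entropy $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.

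(2) Take $s=1+\tau$ with $\tau=10\varepsilon$, and put $b=1/(2\sqrt2)$. Consider the ratio
$$r=\left|\frac{g'(1/2,\,1/2)}{g'(1/2,\,0)}\right|.$$
If $g'$ succeeds, then $r\le\varepsilon/(b-\varepsilon)<3\varepsilon$. If $g$ succeeds, then $r\ge(b\tau-\varepsilon)/(b(1+\tau)+\varepsilon)>6\varepsilon$. Each changed weight contributes relative entropy
$$\tau+\frac{\tau^2}{2}-\log(1+\tau)+\frac{\tau^2\nu^2}{2}\le\tau^2\Big(1+\frac{\nu^2}{2}\Big).$$

In both cases, summing over the changed weights gives the stated bound. ∎
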